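# Categorical Exclusion Restrictions Identify Competing Risks beyond Archimedean Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Exclusion restrictions are known to identify dependent competing risks when one Archimedean copula holds at every covariate value. We study what they identify once that assumption is removed. In the models considered, the latent joint survival function is the flow of a vector field that the data reveal at one point for each covariate category. If the dependence has finite rank $r$, as with $r$ latent types whose hazards are unrestricted, the field is linear. Two categorical covariates, each excluded from one risk, then identify the whole joint law generically when each has at least $r$ categories, and for no interior model otherwise. We characterize the compatible observable laws, construct a matrix Kaplan–Meier estimator, and find the minimax rate for the latent marginals. If the dependence is an unknown analytic copula, one excluded covariate with $m$ categories determines the joint law up to an error exponentially small in $m$, and this order is sharp. When one covariate is continuous, multidimensional heterogeneity of unknown distribution is point identified under an observable Jacobian condition. No result uses proportional hazards or large support.

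**Keywords:** competing risks; exclusion restrictions; categorical covariates; rank condition; refutability; product integral; minimax rate.

# 1. Introduction

When only the earlier of two events is recorded, many joint laws of the latent times fit the data equally well (Tsiatis, 1975). Covariates can resolve the ambiguity. Heckman and Honoré (1989) and Abbring and van den Berg (2003) use continuous regressors that act multiplicatively on both risks. Exclusion restrictions offer a route that leaves the marginal distributions free. Hiabu, Lo, and Wilke (2025) identify the parameter of an Archimedean copula from two continuous covariates, each excluded from one risk. Akhmedov (2026) does so with categorical covariates and shows that the resulting model is refutable. Tedesco (2026) identifies the whole Archimedean generator from one exclusion.

These three results assume that a single Archimedean copula holds at every covariate value, and their proofs work through its generator. As Akhmedov observes, a rejection may then reflect the copula rather than the exclusions. It is also unclear how much of the identifying power belongs to the exclusions and how much to the Archimedean form. This paper shows that the Archimedean form can be dispensed with, and it measures how much dependence a given number of categories can resolve.

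Arrange the latent joint survival functions in a table $H(t,s)$, with one row for each value of the first covariate and one column for each value of the second. The data give the all-cause survival table $\Pi(t)=H(t,t)$. The cause indicator adds the table $f_1(t)$ of cause-1 subdensities, which is minus the derivative of $H$ in its first argument on the diagonal. In each model studied here, every column $z$ of $H(\cdot,s)$ obeys the same equation

$$
z'(t)=-R\{t,z(t)\}.
$$

The field $R(t,\cdot)$ is unknown, but it maps each column of $\Pi(t)$ to the corresponding column of $f_1(t)$. Identification thus becomes an interpolation problem with one data point per category. Once $R$ is known, the equation carries the joint law from the diagonal to the axes, where the latent marginals lie.

For dependence of finite rank the field is linear, and finitely many categories determine it exactly. The leading case is a population of $r$ unobserved types. Within a type the risks are independent, and their hazards depend on time and on their own covariate in an arbitrary way. The implied copula may be asymmetric, and its sign may change from cell to cell. Two binary covariates identify every such model with two types, provided the determinant of the survival table does not vanish after time zero. For an unknown analytic copula the field is scalar and analytic, so that $m$ categories determine it with exponential accuracy.

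Several ingredients have precedents. Differential equations for the marginals under a known copula go back to Zheng and Klein (1995). In the Archimedean case our field reduces to the factorization of Rivest and Wells (2001), which Akhmedov and Tedesco exploit. Rank conditions are standard for finite mixtures (Hu, 2008; Allman, Matias, and Rhodes, 2009). Arellano and Bonhomme (2017) use analytic continuation of a copula in a sample-selection model. Shih, Lo, and Wilke (2026) allow a nonparametric copula with excluded covariates and identify ratios of covariate effects, though not the marginals.

The closest antecedent of the linear case is the proximal survival analysis of Ying (2024), which builds on Miao, Geng, and Tchetgen Tchetgen (2018). With categorical proxies, Ying's bridge equations become linear differential equations that correspond to ours, and we do not claim that equation as new for proxies. His completeness condition requires the covariates to be informative about the latent factor at every time. Our covariates are independent of the latent type, so completeness fails at time zero. They become informative only through selection among survivors. The equation is therefore singular at exactly the point where the marginals are read off, and we show that this singularity rules out the parametric rate.

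There are five main results. First, a rank condition identifies the whole joint law under finite-rank dependence, and the resulting order condition is sharp. Second, the observable laws of this model are characterized. The model imposes equality restrictions when the table is larger than the rank and is locally saturated when the two match. Third, $m$ categories determine any analytic copula model to within $C\rho^m$ for some $\rho<1$, and no faster than exponentially. Fourth, a continuous covariate gives point identification under $d$-dimensional heterogeneity, with neither finite rank nor a common copula. Fifth, a matrix product-limit estimator is root-$n$ consistent away from the axes and, after extrapolation, attains the minimax rate for the marginals.

Section 2 contains the identification and refutability results. Section 3 treats estimation, Section 4 gives examples, and Section 5 describes the limits of the analysis. All proofs are in Appendix A.

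# 2. Observable content of exclusions without Archimedean structure

## 2.1 The observable vector field

Let $T_1,T_2$ be latent durations. We observe $T=\min(T_1,T_2)$, its cause $J$, and covariates $Z_1\in\{1,\dots,m_1\}$ and $Z_2\in\{1,\dots,m_2\}$. Every cell has positive probability, other covariates are held fixed, and follow-up ends at $\bar t<\infty$. A *model* is the matrix function with entries

$$
H_{ab}(t,s)=\Pr(T_1>t,\ T_2>s\mid Z_1=a,\ Z_2=b),\qquad 0\le t,s\le\bar t .
$$

Write $\mathbf 1$ for a vector of ones and $e_b$ for a coordinate vector.

**Assumption 1 (regularity and exclusions).** $H$ is continuous, is continuously differentiable for $t,s>0$, and satisfies $H(0,0)=\mathbf 1\mathbf 1^\top$. There are vector functions $S_1,S_2$ such that

$$
H(t,0)=S_1(t)\mathbf 1^\top,\qquad H(0,s)=\mathbf 1S_2(s)^\top. \tag{2.1}
$$

Let $F_j(t)$ be the table of cumulative incidences $\Pr(T\le t,J=j\mid a,b)$, and put $f_j=F_j'$. The all-cause survival table is $\Pi=\mathbf 1\mathbf 1^\top-F_1-F_2$, with entries $\pi_{ab}$. By the identity of Tsiatis (1975),

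$$
\Pi(t)=H(t,t),\qquad f_1(t)=-\partial_1H(t,t),\qquad f_2(t)=-\partial_2H(t,t). \tag{2.2}
$$

Since $\Pi'=-f_1-f_2$, two models are observationally *equivalent* exactly when they share $\Pi$ and $f_1$. A model is *identified* in a class if no other member of the class is equivalent to it.

Suppose that a field $R$ satisfies

$$
\partial_1H(t,s)e_b=-R\{t,H(t,s)e_b\}\qquad\text{for all }t,s,b. \tag{2.3}
$$

Setting $s=t$ gives the observable interpolation conditions

$$
R\{t,\Pi(t)e_b\}=f_1(t)e_b,\qquad b=1,\dots,m_2. \tag{2.4}
$$

The rest of this section gives conditions under which (2.3) holds and (2.4) determines $R$.

## 2.2 Dependence of finite rank

**Assumption 2 (rank at most $r$).** There are continuously differentiable matrix functions $A$ and $B$ on $[0,\bar t]$, each with $r$ columns, such that

$$
H(t,s)=A(t)B(s)^\top . \tag{2.5}
$$

All rows of $A(0)$ are equal, and so are all rows of $B(0)$.

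Denote this class by $\mathcal M_r$. The *rank* of $H$ is the least $r$ for which $H\in\mathcal M_r$. The condition on the rows implies the exclusions (2.1). Rank one is independence. The class contains the *$r$-type models*

$$
H_{ab}(t,s)=\sum_{k=1}^r w_k\,u_k(t\mid a)\,v_k(s\mid b), \tag{2.6}
$$

where the $w_k>0$ sum to one and $u_k,v_k$ are arbitrary continuously differentiable survival functions. Bernstein copulas also have finite rank, and they approximate every copula uniformly (Sancetta and Satchell, 2004).

A product (2.5) with $A(0)B(0)^\top=\mathbf 1\mathbf 1^\top$ defines joint survival functions on the square if and only if

$$
A'(t)B'(s)^\top,\qquad -A'(t)B(\bar t)^\top,\qquad -A(\bar t)B'(s)^\top,\qquad A(\bar t)B(\bar t)^\top \tag{2.7}
$$

have nonnegative entries. These are the density on the square, the densities on the two adjoining strips, and the remaining mass. We call $H$ *interior* if all the entries are positive.

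## 2.3 Rank and order conditions

Write $\Pi^+$ for the Moore–Penrose inverse.

**Theorem 1 (identification under finite rank).** Let $H\in\mathcal M_r$.

(i) If $\Pi(t)$ has rank $r$ for every $t\in(0,\bar t]$, then $H$ is identified in $\mathcal M_r$. For $t,s>0$,

$$
H(t,s)=P(t,s)\Pi(s),\qquad \partial_tP(t,s)=-f_1(t)\Pi(t)^+P(t,s),\qquad P(s,s)=I, \tag{2.8}
$$

and $S_1,S_2$ are obtained by letting $s$ or $t$ tend to zero.

(ii) More generally, $H$ is identified in $\mathcal M_r$ if at each $t\in(0,\bar t]$ some $r\times r$ minor of $\Pi$ has a nonzero value or a nonzero derivative.

(iii) Suppose that $H$ is interior and has rank $r$, while $\Pi(t)$ has rank less than $r$ throughout some interval. Then $H$ is not identified in $\mathcal M_r$. If the columns of $A$, and those of $B$, are linearly independent functions on every interval, then a latent marginal is not identified either.

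The conditions in (i) and (ii) concern observables only. In a $2\times2$ table with $r=2$, the condition in (i) reads

$$
\pi_{11}(t)\pi_{22}(t)\neq\pi_{12}(t)\pi_{21}(t),\qquad t>0 .
$$

Part (ii) allows this difference to change sign.

**Corollary 1 (order condition).** Suppose that $r\le\min(m_1,m_2)$. Take any $r$-type model whose curves $u_k,v_k$ are positive and have negative derivatives on $[0,\bar t]$. Add $t\xi_{ak}$ to $u_k(t\mid a)$ and $s\zeta_{bk}$ to $v_k(s\mid b)$. For Lebesgue-almost every small $(\xi,\zeta)$, the resulting model is identified in $\mathcal M_r$. If instead $r>\min(m_1,m_2)$, no interior model of rank $r$ is identified in $\mathcal M_r$.

An $m\times m$ table therefore resolves dependence of rank $m$, and no more.

## 2.4 Observable characterization

**Theorem 2 (compatible observable laws).** Consider an observable law for which $f_1,f_2$ are continuous on $[0,\bar t]$ and $\Pi(t)$ has rank $r$ on $(0,\bar t]$. Choose any factorization $\Pi(\bar t)=A(\bar t)B(\bar t)^\top$ with $r$ columns, and solve

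$$
A'=-f_1\Pi^+A,\qquad B'=-(\Pi^+f_2)^\top B \tag{2.9}
$$

on $(0,\bar t]$. The law is generated by a member of $\mathcal M_r$ if and only if both of the following hold.

(i) On $(0,\bar t]$, $f_1=f_1\Pi^+\Pi$ and $f_2=\Pi\Pi^+f_2$.

(ii) $A$ and $B$ extend to continuously differentiable functions on $[0,\bar t]$, each has equal rows at zero, and the matrices (2.7) are nonnegative.

In that case the model is $A(t)B(s)^\top$.

At each time, condition (i) places $2m_1m_2-r(m_1+m_2)$ linear restrictions on $(f_1,f_2)$. For independence in a $2\times2$ table the number is four, which agrees with the count in Akhmedov (2026).

## 2.5 Refutability and saturation

Akhmedov (2026, Section 5.6) asks when an identifying restriction leaves observable implications and when it saturates the observable law. For finite rank, the answer depends on the size of the table.

**Corollary 2 (refutability and saturation).** Let $H\in\mathcal M_r$ be interior, with $\Pi(t)$ of rank $r$ on $(0,\bar t]$. Fix $\delta\in(0,\bar t)$, and consider continuous perturbations of $(f_1,f_2)$ that vanish on $[0,\delta]$.

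(i) If $r=m_1=m_2$, every perturbation that is small enough in supremum norm is generated by a member of $\mathcal M_r$.

(ii) If $r<\max(m_1,m_2)$, there are arbitrarily small perturbations that leave $\Pi$ unchanged and are generated by no member of $\mathcal M_r$.

## 2.6 An unknown analytic copula

Most standard copulas have infinite rank. The next result covers them without specifying a family. It needs only one exclusion, so $m_1=1$ is allowed.

**Assumption 3 (analytic common copula).** For a constant $L\ge1$,

$$
H_{ab}(t,s)=K\{x_a(t),y_b(s)\}.
$$

The functions $x_a,y_b:[0,\bar t]\to[0,1]$ vanish at zero and have continuous derivatives in $[0,L]$. The function $K$ is the restriction to $[0,1]^2$ of a joint survival function, with $K(0,0)=1$ and $K_x,K_y\le-1/L$. It extends holomorphically, with modulus at most $L$, to the set where both arguments lie within complex distance $1/L$ of $[0,1]$.

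Denote this class by $\mathcal A_L$. Neither $K$ nor the marginals are otherwise restricted.

**Theorem 3 (exponential resolution).**

(i) There are $C<\infty$ and $\rho<1$, depending only on $L$ and $\bar t$, with the following property. Let $H,\widetilde H\in\mathcal A_L$ be equivalent. Suppose that in row $a$ the values $\pi_{a1}(t),\dots,\pi_{am}(t)$ are distinct for almost every $t$. Then

$$
\max_b\ \sup_{0\le t,s\le\bar t}\big|H_{ab}(t,s)-\widetilde H_{ab}(t,s)\big|\le C\rho^m . \tag{2.10}
$$

(ii) Let $\bar t=1$. For every $m$ there are two equivalent members of $\mathcal A_{20}$ on an $m\times m$ table, with distinct values in every row for $t>0$, whose first marginals differ by $6^{-4m}/20$ at some point.

The bound (2.10) includes both latent marginals, and it does not depend on how close together the categories are. By part (ii), a second excluded covariate does not improve the exponential order in the worst case.

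## 2.7 Multidimensional heterogeneity

Theorem 1 does not need a common copula, and Theorem 3 does not need finite rank. With a continuous covariate both can be dropped. In this subsection $Z_1$ takes $d$ values, and $Z_2$ has a positive density on an open subset of $\mathbb R^d$ given each of them. We write $H_b(t,s)\in\mathbb R^d$ for the column at $Z_2=b$, and $\pi_b(t)=H_b(t,t)$.

**Assumption 4 (dimension $d$).** For $0<t,s<\bar t$,

$$
H_b(t,s)=K\{t,y(s,b)\}.
$$

The map $y$ is continuously differentiable with values in an open set $Y\subset\mathbb R^d$. The map $K:(0,\bar t)\times Y\to\mathbb R^d$ is continuously differentiable, and is real analytic in its second argument.

**Theorem 4 (point identification in dimension $d$).** Fix $b$, and suppose that the observable Jacobian $\partial\pi_b(t)/\partial b$ is nonsingular for all $t\in(0,\bar t)$. Then all equivalent models that satisfy Assumptions 1 and 4 have the same $H_b$ on $[0,\bar t]^2$.

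The support of $Z_2$ may be arbitrarily small, and no analyticity in time is required.

# 3. Statistical procedure

## 3.1 A matrix product-limit estimator

This section takes $r=m_1=m_2$, with $\Pi(t)$ nonsingular for $t>0$. In a larger table the results apply to any such $r\times r$ subtable. We condition on the covariates, so the cells supply independent samples of sizes $n_{ab}$. Each ratio $n_{ab}/n$ is assumed to have a positive limit.

Let $\widehat F_1,\widehat F_2,\widehat\Pi$ be the empirical tables. The sample version of (2.8) is

$$
\widehat H(t,s)=\prod_{s<u\le t}\big\{I-\Delta\widehat F_1(u)\,\widehat\Pi(u-)^{-1}\big\}\ \widehat\Pi(s),\qquad s\le t, \tag{3.1}
$$

with later factors on the left and a generalized inverse where needed. For $r=1$, $\widehat H(t,0)$ is the Kaplan–Meier estimator. The region $t<s$ is handled by exchanging the risks.

**Proposition 1 (estimation away from the axes).** Let $H\in\mathcal M_r$ and $\delta>0$. Then $\sqrt n(\widehat H-H)$ converges weakly, in supremum norm over $\delta\le s\le t\le\bar t$, to a centered Gaussian process.

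## 3.2 The latent marginals

The marginal $S_1$ corresponds to $s=0$, where $\Pi$ has rank one. The difficulty of estimating it depends on how fast the table gains rank. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm.

**Assumption 5 (smoothness and initial degeneracy).** Let $p>\kappa\ge1$ be integers and let $L\ge1$. The model lies in $\mathcal M_r$, and all entries of $\Pi(\bar t)$ are at least $1/L$. The factors $A$ and $B$ are $p$ times continuously differentiable, with all derivatives of order $0,\dots,p$ bounded by $L$. For $0<s\le t\le\bar t$,

$$
\|A(t)^{-1}\|+t\|(A^{-1})'(t)\|+\|B(t)^{-1}\|\le Lt^{-\kappa},\qquad \|B(s)B(t)^{-1}\|\le L. \tag{3.2}
$$

Denote this class by $\mathcal P_L$. Section 4.2 verifies (3.2) in two families. Put $s_n=n^{-1/(2p+2\kappa-1)}$ and extrapolate (3.1) to the axis:

$$
\widehat S_1(t)=\sum_{k=1}^p(-1)^{k-1}\binom pk\,\widehat H(t,ks_n)\,e_1 . \tag{3.3}
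$$

**Theorem 5 (minimax rate).** Let $\varrho_n=n^{-p/(2p+2\kappa-1)}$ and fix $t_0\in(0,\bar t]$.

(i) Uniformly over $\mathcal P_L$,

$$
\sup_{t_0\le t\le\bar t}\big|\widehat S_1(t)-S_1(t)\big|=O_p(\varrho_n).
$$

(ii) Suppose that $\mathcal P_{L/2}$ contains an interior model for which $|A(t)\nu|=O(t^\kappa)$ as $t\downarrow0$, for some $\nu\ne0$. Then there is $c>0$ such that

$$
\liminf_{n\to\infty}\ \inf_{\check S}\ \sup_{\mathcal P_L}\ \Pr\big\{|\check S-S_1(t_0)|\ge c\varrho_n\big\}\ge\tfrac14 ,
$$

where the infimum is over all estimators.

# 4. Examples

## 4.1 A binary design with no common copula

Take two types with probabilities $w$ and $1-w$. The first has unit hazard for both risks in every cell. The second has hazards $\lambda_a$ and $\lambda_b$ for the two risks, where $(\lambda_1,\lambda_2)=(1/2,2)$. Then

$$
H_{ab}(t,s)-S_{1,a}(t)S_{2,b}(s)=w(1-w)\big(e^{-t}-e^{-\lambda_at}\big)\big(e^{-s}-e^{-\lambda_bs}\big).
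$$

Dependence is positive in the diagonal cells and negative in the other two, so no common copula describes the model. However,

$$
\det\Pi(t)=w(1-w)e^{-2t}\big(e^{-t/2}-e^{-2t}\big)^2>0,\qquad t>0 .
$$

Theorem 1 identifies all four joint laws without using the exponential form of the hazards.

## 4.2 The degree of ill-posedness

Suppose that $A(t)=A_0(t)\operatorname{diag}(t^{k_1},\dots,t^{k_r})G_0$. Here $G_0$ is constant and invertible, $A_0$ is continuously differentiable and invertible on $[0,\bar t]$, and the $k_i\ge0$ have maximum $\kappa$. Suppose that $B$ has a representation of the same kind. Direct substitution gives (3.2) for some $L$. The vector in Theorem 5(ii) is $\nu=G_0^{-1}e_i$ for any $i$ with $k_i=\kappa$.

Consider first a smooth type model with $r\ge2$ and $\Pi(t)$ nonsingular for $t>0$. For each risk, form the matrix of initial hazards by category and type. Assume that $\mathbf 1$ and the $r-1$ differences between its first column and the others are linearly independent, as is generically the case. The basis $e_1,e_2-e_1,\dots,e_r-e_1$ then gives exponents $0,1,\dots,1$. Hence $\kappa=1$ and the rate is $n^{-p/(2p+1)}$, whatever the number of types. The example of Section 4.1 is of this kind.

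Consider next a frailty with $r\ge2$ distinct positive values $\gamma_k$, so that $u_k(t\mid a)=\exp\{-\gamma_k\alpha_a(t)\}$, and similarly for the second risk. Assume that the initial slopes $\alpha_a'(0)$ are distinct, and that the $\alpha_a(t)$ are distinct for $t>0$. Choose vectors $\nu^{(i)}$ with $\sum_k\nu^{(i)}_k\gamma_k^j=\delta_{ij}$ for $0\le i,j<r$. Then

$$
\{A(t)\nu^{(i)}\}_a=\{-\alpha_a(t)\}^i/i!+O(t^r).
$$

Thus $A_0(0)$ is a Vandermonde matrix up to scaling. Also, $A(t)$ is invertible for $t>0$ because exponentials form a Chebyshev system. Here $\kappa=r-1$, and the rate is $n^{-p/(2p+2r-3)}$.

## 4.3 Dependence of infinite rank

Assumption 3 holds for any common survival copula that is analytic with positive partial derivatives on $(0,1]^2$. It suffices that the marginal densities be continuous and uniformly bounded, and that the marginal survival probabilities stay above some $\eta>0$. One rescales $[\eta,1]^2$ to the unit square, and $L$ does not depend on the number of categories. Examples are the Clayton copula with positive parameter and the Frank and Plackett copulas.

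Assumption 4 with $d=1$ needs analyticity only in the open square. It therefore also covers the Gaussian, Student, and Gumbel copulas.

For general $d$, let $V\in[0,\infty)^d$ have any distribution. Given $V$, let the risks be independent with cumulative hazards $\alpha_a(t)^\top V$ and $y(s,b)^\top V$, where the loadings are positive and continuously differentiable for $t,s>0$. Then

$$
K_a(t,y)=E\exp\{-(\alpha_a(t)+y)^\top V\}
$$

is analytic on the open orthant, so Assumption 4 holds.

The Jacobian condition can hold in this model. Let $d=2$, let $V$ have independent nondegenerate components, and take $y(s,b)=sb$. Suppose that $\alpha_{11}>\alpha_{21}$ and $\alpha_{12}<\alpha_{22}$ at all positive times. The negative logarithmic derivative of each marginal Laplace transform is positive and strictly decreasing, so $\det D_yK<0$.

# 5. Scope, interpretation, and extensions

## 5.1 What remains assumed

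Theorem 1 identifies the joint law, not the types. Replacing $(A,B)$ by $(AG,BG^{-\top})$ for a constant invertible $G$ changes nothing.

Among models that satisfy the rank condition, $r$ is identified as the rank of $\Pi$. The data do not in general exclude a model of higher rank, whose additional components the table fails to reveal. A bound on the rank is therefore a substantive assumption. Independence is its strongest form, and additional categories allow it to be weakened.

## 5.2 Relation to the Archimedean results

The results do not contain those of Akhmedov (2026) or Tedesco (2026). An Archimedean copula of infinite rank can be identified exactly from a binary exclusion, because its field has the separable form $R(t,z)=\alpha'(t)/\{-\phi'(z)\}$, which links different times. Theorem 3 uses no such link. Its second part shows that, without further structure, a finite table leaves some ambiguity.

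## 5.3 Censoring and open questions

Independent right censoring leaves $f_1$ and $f_2$ identified as long as follow-up reaches $\bar t$ with positive probability. Section 2 therefore applies unchanged. Section 3 treats only censoring at $\bar t$, assumes that $r$, $p$, and $\kappa$ are known, and gives no finite-sample evidence. We do not provide estimators for the models of Theorems 3 and 4, or a version of (2.10) for $d>1$.

# Appendix A. Proofs

## A.1 Proof of Theorem 1

**Part (i).** If $\Pi=AB^\top$ has rank $r$, both factors have full column rank and

$$
\Pi^+=B(B^\top B)^{-1}(A^\top A)^{-1}A^\top . \tag{A.1}
$$

By (2.2), $f_1=-A'B^\top$, so $f_1\Pi^+A=-A'$. Hence $H(\cdot,s)$ solves the linear equation in (2.8) with value $\Pi(s)$ at $t=s$. The coefficient of that equation is observable and continuous on $(0,\bar t]$. The same argument applies to any equivalent member of $\mathcal M_r$. Uniqueness for linear equations and continuity at the axes prove the claim.

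**Part (ii).** The hypothesis makes the times at which $\operatorname{rank}\Pi<r$ isolated in $(0,\bar t]$. Let $\widetilde A\widetilde B^\top$ be an equivalent member of $\mathcal M_r$. On an interval where $\Pi$ has rank $r$, both $A$ and $\widetilde A$ span its column space. Thus $\widetilde A=AG$ and $\widetilde B=BG^{-\top}$, where $G=A^+\widetilde A$ is invertible and continuously differentiable. Then

$$
\widetilde A'\widetilde B^\top=A'B^\top+AG'G^{-1}B^\top . \tag{A.2}
$$

Equality of the cause-1 subdensities and full column rank force $G'=0$.

Let $G_-$ and $G_+$ be the constant values on the two sides of an exceptional time $t_*<\bar t$. Since $\widetilde A$ is continuously differentiable,

$$
A(t_*)(G_+-G_-)=A'(t_*)(G_+-G_-)=0 .
$$

If $G_+\neq G_-$, some $\nu\ne0$ satisfies $A(t)\nu=o(|t-t_*|)$. Every $r\times r$ minor of $A$ is then $o(|t-t_*|)$. Each such minor of $\Pi$ is the product of a minor of $A$ and a minor of $B$, so the hypothesis is contradicted. Hence $G$ is one constant matrix, and $\widetilde A(t)\widetilde B(s)^\top=A(t)B(s)^\top$ by continuity.

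**Part (iii).** The closed sets $\{\operatorname{rank}A<r\}$ and $\{\operatorname{rank}B<r\}$ cover an interval, so one of them contains an interval. By symmetry, take it to be the first. On a smaller open interval in $(0,\bar t)$ the rank of $A$ is constant, and there is a continuous unit vector $\nu(t)\in\ker A(t)$.

Fix $t_*$ in that interval. Since $H$ has rank $r$, no nonzero vector is annihilated by $A(t)$ for all $t$. Choose $t_1$ with $A(t_1)\nu(t_*)\ne0$. Let $\chi$ be a smooth probability density supported close to $t_*$. If the support is small enough, it excludes $t_1$, and $\bar\nu=\int\chi\nu$ satisfies $A(t_1)\bar\nu\neq0$. Take $s_1$ on the opposite side of the support from $t_1$. Since $H(t_1,s_1)$ has positive entries, there is $\xi$ with $B(s_1)\xi\ne0$.

Solve $G'=\varepsilon\chi\,\nu\,\xi^\top G$ with $G(0)=I$, and put $\widetilde A=AG$ and $\widetilde B=BG^{-\top}$. These factors have the original values at zero and converge to $A,B$ in $C^1$ as $\varepsilon\to0$. For small $\varepsilon$ the inequalities (2.7) persist, so they define a member $\widetilde H$ of $\mathcal M_r$. It has the same $\Pi$. Since $AG'=0$, it has the same $f_1$ by (A.2). Yet

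$$
\widetilde H(t_1,s_1)-H(t_1,s_1)=\pm\varepsilon\,A(t_1)\bar\nu\,\{B(s_1)\xi\}^\top+O(\varepsilon^2),
$$

which is nonzero for small $\varepsilon\neq0$. Under the additional independence condition we may take $t_1>t_*$ and $s_1=0$, and then $S_1$ changes. $\square$

## A.2 Proof of Corollary 1

Small perturbations remain type models. Let $A_*(t)$ and $B_*(t)$ be the leading $r\times r$ blocks of the perturbed factors. The map $(t,\xi,\zeta)\mapsto(A_*(t),B_*(t))$ is a $C^1$ submersion for $t>0$.

The set of matrix pairs $(X,Y)$ with $\det X\det Y=0$ is a finite union of manifolds, indexed by the two ranks. The preimage of each is a $C^1$ manifold whose dimension is at most that of $(\xi,\zeta)$. Apply Sard's theorem to its projection on $(\xi,\zeta)$. For almost every $(\xi,\zeta)$, the curve $t\mapsto(A_*(t),B_*(t))$ avoids the manifolds of codimension at least two and crosses the others transversally.

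On the manifolds of codimension one, the gradient of $\det X\det Y$ is nonzero. Hence the leading minor $\det A_*\det B_*$ of $\Pi$ has only simple zeros in $(0,\bar t)$. At $\bar t$ this minor is a nonzero polynomial in $(\xi,\zeta)$, so it is nonzero almost everywhere. Theorem 1(ii) applies.

If $r>\min(m_1,m_2)$, then $\Pi$ always has rank less than $r$, and Theorem 1(iii) applies. $\square$

## A.3 Proofs of Theorem 2 and Corollary 2

Suppose that the law is generated by $AB^\top\in\mathcal M_r$. Then $f_1=-A'B^\top$ and $f_2=-AB'^\top$, and (A.1) gives both condition (i) and (2.9). Any other factorization of $\Pi(\bar t)$ with $r$ columns replaces the solutions by $AG$ and $BG^{-\top}$ for a constant $G$. This does not affect condition (ii), which therefore holds.

Conversely, assume (i) and (ii). By (2.9), $X=AB^\top$ solves

$$
X'=-f_1\Pi^+X-X\Pi^+f_2 .
$$

By (i), $\Pi$ solves the same linear equation. The two agree at $\bar t$, so $AB^\top=\Pi$. It follows that

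$$
-A'B^\top=f_1\Pi^+\Pi=f_1,\qquad -AB'^\top=\Pi\Pi^+f_2=f_2 .
$$

By continuity, $A(0)B(0)^\top=\mathbf 1\mathbf 1^\top$. Condition (ii) now makes $A(t)B(s)^\top$ a member of $\mathcal M_r$ with the given observable law. This proves Theorem 2.

For Corollary 2(i), the perturbed table stays invertible on $[\delta,\bar t]$, so condition (i) is automatic there. Keep $A$ and $B$ on $[0,\delta]$, and continue them by (2.9) with the perturbed coefficients. The preceding argument shows that the new factors reproduce the perturbed law. They are close to the old ones in $C^1$, so (2.7) stays positive.

For Corollary 2(ii), suppose that $r<m_2$; the other case is symmetric. Choose $t_*\in(\delta,\bar t)$ and $0\neq\nu\in\ker\Pi(t_*)$. Let $\chi$ be a small continuous bump supported in $(\delta,\bar t)$, with $\chi(t_*)\neq0$. Add $\chi e_1\nu^\top$ to $f_1$ and subtract it from $f_2$. Both remain positive because $H$ is interior, and $\Pi$ is unchanged. Now $f_1(t_*)\nu\neq0$, which violates Theorem 2(i). $\square$

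## A.4 Proof of Theorem 3

**Part (i).** Constants in this proof depend only on $L$ and $\bar t$. Fix $t$ and write $x=x_a(t)$. The map $y\mapsto K(x,y)$ sends $[0,1]$ onto an interval $I_t\subset[0,1]$. Let $\upsilon_t$ be its inverse, and define

$$
R(t,z)=-x_a'(t)\,K_x\{x,\upsilon_t(z)\},\qquad z\in I_t .
$$

For every $b$ and $s$,

$$
\partial_1H_{ab}(t,s)=-R\{t,H_{ab}(t,s)\},\qquad R\{t,\pi_{ab}(t)\}=f_{1,ab}(t). \tag{A.3}
$$

We have $|K_y|\ge1/L$, and Cauchy's estimates bound the second derivatives of $K$. The inverse function theorem therefore extends $\upsilon_t$ holomorphically to a disc of fixed radius $r_0>0$ around each point of $I_t$. These extensions agree on $I_t$, so they fit together. After reducing $r_0$, the function $R(t,\cdot)$ is holomorphic and bounded by $C$ on the $r_0$-neighborhood of $I_t$. It is $C$-Lipschitz on $I_t$. Define $\widetilde I_t$ and $\widetilde R$ in the same way for $\widetilde H$.

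Let $\Omega$ be the $r_0$-neighborhood of the interval $I_t\cap\widetilde I_t$. The function $D=R(t,\cdot)-\widetilde R(t,\cdot)$ is holomorphic and bounded by $2C$ on $\Omega$. For almost every $t$, (A.3) shows that it has $m$ distinct zeros in $I_t\cap\widetilde I_t$.

Along that interval the hyperbolic metric of $\Omega$ has density at most $2/r_0$. The interval therefore has hyperbolic diameter at most $2/r_0$. Map $\Omega$ conformally onto the unit disc, sending a given point of the interval to zero. The $m$ zeros are sent to points of modulus at most $\rho=\tanh(1/r_0)<1$. Dividing by their Blaschke product and using the maximum principle gives

$$
|D|\le2C\rho^m\quad\text{on }I_t\cap\widetilde I_t . \tag{A.4}
$$

Now fix $b$ and $s$. Put $z(t)=H_{ab}(t,s)\in I_t$ and $\widetilde z(t)=\widetilde H_{ab}(t,s)\in\widetilde I_t$. The two intervals intersect, so the segment from $z(t)$ to $\widetilde z(t)$ contains a point of $I_t\cap\widetilde I_t$. Comparing $R$ and $\widetilde R$ at that point, (A.3) and (A.4) give

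$$
|z'-\widetilde z'|\le C|z-\widetilde z|+2C\rho^m
$$

for almost every $t$. Since $z(s)=\widetilde z(s)=\pi_{ab}(s)$, Gronwall's inequality in both time directions proves (2.10).

**Part (ii).** For $a,b=1,\dots,m$, take $x_a(t)=2^{a/m}t/2$ and $y_b(s)=2^{b/m}s/2$. Let

$$
K=e^{-x-y},\qquad Q=\prod_{|k|<m}\big(y-2^{k/m}x\big)^2,\qquad \widetilde K=K+\frac{6^{-4m}}{20}\,Q .
$$

For complex $|x|,|y|\le2$ we have $|Q|\le6^{4m}$. By Cauchy's estimates, $\widetilde K-K$ and its first and mixed second derivatives are at most $1/20$ in modulus on $[0,1]^2$. On that square $K=-K_x=-K_y=K_{xy}\ge e^{-2}>1/10$. Also $Q(0,0)=0$. Both models therefore belong to $\mathcal A_{20}$.

The polynomial $Q$ and its gradient vanish on every curve $(x_a(t),y_b(t))$. By (2.2), the models are equivalent. The values $\pi_{ab}(t)$ are distinct in $b$ for $t>0$. Finally, $x_m(1)=1$ and $Q(1,0)=1$, which gives the stated difference in $S_{1,m}(1)$. $\square$

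## A.5 Proof of Theorem 4

Let $(K,y)$ and $(\widetilde K,\widetilde y)$ be equivalent. By continuity, their survival functions and cause-1 subdensities agree at every covariate value.

Fix $s\in(0,\bar t)$. At $(s,b)$,

$$
\partial\pi_b/\partial b=D_yK\,D_by=D_y\widetilde K\,D_b\widetilde y ,
$$

so all four matrices on the right are nonsingular. There are an interval $N$ around $s$ and a ball $O$ around $y(s,b)$ on which $y(u,\cdot)$ has a local inverse $\beta(u,\cdot)$, continuously differentiable in both arguments. Put $\Phi(u,z)=\widetilde y\{u,\beta(u,z)\}$. Equivalence gives, on $N\times O$,

$$
K(u,z)=\widetilde K\{u,\Phi(u,z)\},\qquad \partial_1K(u,z)=(\partial_1\widetilde K)\{u,\Phi(u,z)\}.
$$

Differentiate the first identity in $u$ and subtract the second. This yields $D_y\widetilde K\,\partial_u\Phi=0$. After shrinking $N$ and $O$, the matrix $D_y\widetilde K$ is invertible, so $\Phi$ does not depend on $u$. Call this map $\Phi_s$. It is analytic on $O$, because it is locally $\widetilde K(s,\cdot)^{-1}\circ K(s,\cdot)$.

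For $u$ near $s$, the maps $\Phi_u$ and $\Phi_s$ agree near $y(u,b)$. Indeed, both send $y(u,b')$ to $\widetilde y(u,b')$ for all $b'$ near $b$.

Now fix $t\in(0,\bar t)$. Let $\mathcal S$ be the set of $s$ such that

$$
K(t,\cdot)=\widetilde K\{t,\Phi_s(\cdot)\}\quad\text{near }y(s,b).
$$

This set contains $t$. Both sides are analytic on the ball $O$ attached to $s$. By the identity theorem and the agreement just noted, all $u$ near $s$ belong to $\mathcal S$ or none does. Hence $\mathcal S=(0,\bar t)$. Evaluating at $y(s,b)$ gives $H_b(t,s)=\widetilde H_b(t,s)$, and continuity extends this to the closed square. $\square$

## A.6 Proof of Proposition 1

By Donsker's theorem, $\sqrt n(\widehat F_j-F_j)$, $j=1,2$, converge jointly to continuous centered Gaussian processes $W_j$. On $[\delta,\bar t]$, the inverse $\Pi^{-1}$ is bounded and continuously differentiable.

Stieltjes integration and product integration are Hadamard differentiable in supremum norm when the integrators have uniformly bounded variation (Gill and Johansen, 1990; Andersen et al., 1993, Section II.8). With probability tending to one, this bound holds for $\widehat F_1$ and for $\int_\delta^{\cdot}d\widehat F_1\,\widehat\Pi(u-)^{-1}$. Write the product over $(s,t]$ as the product over $(\delta,t]$ times the inverse of the product over $(\delta,s]$. The functional delta method then gives the limit

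$$
P(t,s)W(s)-\int_s^tP(t,u)\big\{dW_1(u)-f_1(u)\Pi(u)^{-1}W(u)\,du\big\}\Pi(u)^{-1}H(u,s),
$$

where $W=-W_1-W_2$ and the integral against $W_1$ is defined by parts. $\square$

## A.7 Proof of Theorem 5

**Part (i).** All bounds below are uniform over $\mathcal P_L$. Fix $k\le p$, and put $s=ks_n$ and $\eta=n^{-1/2}s^{1/2-\kappa}$. Then $\eta\asymp s_n^p=\varrho_n$, and $\eta s^{-\kappa}\to0$ because $p>\kappa$.

*Step 1: sampling errors.* Let $E=\widehat\Pi-\Pi$, and let $\lambda$ be the table of cause-1 hazards $f_{1,ab}/\pi_{ab}$, which are bounded. Write $\circ$ for the entrywise product. The counting-process decomposition is

$$
d\widehat F_1=(f_1+\lambda\circ E)\,du+dM .
$$

The entries of $M$ are orthogonal martingales with $d\langle M_{ab}\rangle\le C\,du/n$.

Each $E_{ab}/\pi_{ab}$ is also a martingale, with variance at most $Cu/n$ at time $u$. Apply Doob's inequality on the blocks $[2^js,2^{j+1}s]$ and sum over $j$. This shows that

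$$
X=n^{1/2}s^{1/4}\sup_{s\le u\le\bar t}u^{-3/4}\|E(u)\|
$$

has a bounded second moment. By (3.2),

$$
\sup_{s\le u\le\bar t}\|\Pi(u)^{-1}E(u)\|\le L^2X\eta s^{-\kappa}=o_p(1). \tag{A.5}
$$

*Step 2: the error in latent coordinates.* Define

$$
h(u)=\widehat H(u,s)e_1,\qquad q=\widehat\Pi^{-1}h,\qquad c=A^{-1}h,\qquad c_0=B(s)^\top e_1 .
$$

Let $\sigma$ be the first time in $[s,\bar t]$ at which $\|\Pi^{-1}E\|\ge1/2$ or $|q|\ge L+1$. Set $\sigma=\bar t$ if there is no such time.

Up to $\sigma$ we have $dh=-d\widehat F_1\,q(u-)$ and $|q(u-)|\le L+1$. Using $h=(\Pi+E)q$ and $(A^{-1})'\Pi=A^{-1}f_1$, we obtain for $u\le\sigma$

$$
c(u)-c_0=A(s)^{-1}E(s)e_1+\int_s^u\big\{(A^{-1})'E-A^{-1}(\lambda\circ E)\big\}q\,dv-\int_s^uA^{-1}\,dM\,q(v-).
$$

The first term is at most $LX\eta$. The second is at most

$$
CXn^{-1/2}s^{-1/4}\int_s^\infty v^{-\kappa-1/4}\,dv\le CX\eta .
$$

The third, stopped at $\sigma$, is a martingale. By Doob's inequality, its expected squared supremum is at most $Cn^{-1}\int_s^\infty v^{-2\kappa}dv\le C\eta^2$. Hence

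$$
\sup_{s\le u\le\sigma}|c(u)-c_0|=O_p(\eta).
$$

*Step 3: removing the stopping time.* On the event that the left side of (A.5) is below $1/2$,

$$
q(\sigma)=\{I+\Pi(\sigma)^{-1}E(\sigma)\}^{-1}B(\sigma)^{-\top}c(\sigma).
$$

By (3.2), $|B(\sigma)^{-\top}c_0|\le L$, and $|B(\sigma)^{-\top}\{c(\sigma)-c_0\}|=O_p(\eta s^{-\kappa})$. Thus $|q(\sigma)|\le L+o_p(1)$. With probability tending to one, neither stopping condition holds at $\sigma$, and right continuity then forces $\sigma=\bar t$. Since $H(u,s)e_1=A(u)c_0$,

$$
\sup_{s\le u\le\bar t}\big|\widehat H(u,s)e_1-H(u,s)e_1\big|=O_p(\varrho_n).
$$

*Step 4: extrapolation.* Replace $\widehat H$ by $H$ in (3.3). The result differs from $S_1(t)=H(t,0)e_1$ by a $p$th finite difference of $H(t,\cdot)e_1$ with step $s_n$. That difference is $O(s_n^p)=O(\varrho_n)$. Together with Step 3, this proves (i).

**Part (ii).** Write $B(0)=\mathbf 1w^\top$ for the given model, so that $S_1=Aw$. Since $A(0)w=\mathbf 1$ and $A(0)\nu=0$, the vectors $w$ and $\nu$ are linearly independent. Choose $\xi$ with $\xi^\top\nu=0$ and $\xi^\top w=1$. Then $N=\nu\xi^\top$ satisfies $N^2=0$.

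Let $\chi$ be smooth, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. Put $\delta=s_n$ and $\varepsilon=c_1\delta^p$, with $c_1>0$ small, and define

$$
\widetilde A(t)=A(t)\{I+\varepsilon\chi(t/\delta)N\},\qquad \widetilde B(t)=B(t)\{I-\varepsilon\chi(t/\delta)N^\top\}.
$$

We check that this is a model in $\mathcal P_L$ for large $n$. The values at zero and the table $\Pi$ are unchanged. The factors change by $O(c_1)$ in $C^p$ and by $o(1)$ in $C^1$, so the derivative bounds and (2.7) hold.

We have $\widetilde A^{-1}=(I-\varepsilon\chi N)A^{-1}$ and $\widetilde B^{-1}=(I+\varepsilon\chi N^\top)B^{-1}$. Also, $t\delta^{-1}\chi'(t/\delta)$ is bounded. Hence the first quantity in (3.2) grows by a factor of at most $1+O(\varepsilon)$. For the second,

$$
\widetilde B(s)\widetilde B(t)^{-1}-B(s)B(t)^{-1}=\varepsilon\{\chi(t/\delta)-\chi(s/\delta)\}B(s)N^\top B(t)^{-1}.
$$

This vanishes for $t\le\delta/2$ and is $O(\varepsilon\delta^{-\kappa})=o(1)$ otherwise.

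The subdensities change by

$$
\widetilde f_1-f_1=-(\widetilde f_2-f_2)=-\varepsilon\delta^{-1}\chi'(t/\delta)\,A(t)\nu\,\{B(t)\xi\}^\top .
$$

This difference is supported on $[\delta/2,\delta]$ and is $O(\varepsilon\delta^{\kappa-1})$. The original subdensities are bounded away from zero. The Kullback–Leibler divergence between the two samples is therefore at most

$$
Cn\varepsilon^2\delta^{2\kappa-1}=Cc_1^2 .
$$

For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

Once $\delta\le t_0$,

$$
\widetilde S_1(t_0)-S_1(t_0)=\varepsilon A(t_0)Nw=c_1\varrho_nA(t_0)\nu .
$$

The vector $A(t_0)\nu$ is nonzero because $A(t_0)$ is invertible. Under at least one of the two models, any estimator misses by at least half this difference with probability at least $1/4$. This proves (ii). $\square$
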